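\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\Lev}{\mathcal L}

\title{A Short Convergence Proof for the Multiobjective Accelerated Flow\\
with Vanishing Normalized Gradient and Its Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin [arXiv:2507.20183] introduced an accelerated flow with a normalized gradient
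correction for convex multiobjective optimization, together with a discrete method,
and proved the rates $O(1/t^2)$, $O(\ln^2t/t^2)$ and $O(\ln^2k/k^2)$.
We give a short, self-contained proof of these results. The correction is grouped
with an equal amount of friction, and the resulting term is controlled by completing
one square. No Gronwall lemma is needed, and the same step works in continuous and in
discrete time. The argument also improves the two logarithmic rates to
$O(\ln t/t^2)$ and $O(\ln k/k^2)$, and it gives convergence of the trajectory for a
larger range of parameters.
\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_m$ be smooth convex functions on the Euclidean space $\R^n$.
We are concerned with the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top. \tag{MOP}
\end{equation}
Write $C(x):=\mathbf{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$ and
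$u(x):=\proj_{C(x)}(0)$, so that $-u(x)$ is the steepest descent direction of
Fliege and Svaiter \cite{FS}. All rates below refer to the merit function of
Tanabe, Fukuda and Yamashita \cite{TFYmerit},
\[
\varphi(x):=\sup_{z\in\R^n}\sigma(x,z),\qquad
\sigma(x,z):=\min_{1\le i\le m}\big(f_i(x)-f_i(z)\big).
\]

\subsection{Accelerated methods and flows for multiobjective problems}

Tanabe et al.\ \cite{TFYacc} and Sonntag and Peitz \cite{SPalg} obtained the rate
$O(1/k^2)$ for multiobjective versions of Nesterov's method. The continuous model,
which extends the equation of Su, Boyd and Cand\`es \cite{SBC}, is
\begin{equation}\label{MAVD}
\frac{\alpha}{t}\dot x+\proj_{C(x)+\ddot x}(0)=0. \tag{MAVD}
\end{equation}
Its rate is $O(1/t^2)$ for $\alpha\ge3$, and its bounded trajectories converge for
$\alpha>3$ \cite{SPflow}. Yin \cite{YinPoint} proved convergence at $\alpha=3$ by
adapting the single-objective argument of Jang and Ryu \cite{JR}; see also
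Bo\c{t}, Fadili and Nguyen \cite{BFN}. Recently Huang \cite{Huang} analyzed a broad
family of scalar momentum coefficients with one discrete energy. None of these
results covers a correction that changes the direction of the momentum.

\subsection{Search direction correction}

For $m=1$, Wang, Jia and Wen \cite{WJW} turned the momentum towards the negative
gradient and showed that the accelerated rate survives. Yin \cite{Yin} carried this
idea over to \eqref{MOP}. For $\alpha\ge\beta\ge3$, $p\ge1$ and $t\ge t_0\ge1$, the flow is
\begin{equation}\label{MAVNG}
\frac{\alpha}{t}\dot x+\proj_{C(x)+\frac{\alpha-\beta}{t^p}d+\ddot x}(0)=0,
\qquad d=\|\dot x\|\frac{u(x)}{\|u(x)\|}. \tag{MAVNG}
\end{equation}
The associated algorithm \eqref{MFISC} is recalled in Section~\ref{sec:alg}.
The main results of \cite{Yin} are listed in Table~\ref{tab}. We know of no proof of
them other than the original one.

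\subsection{Motivation}

When $m=1$, the inequality $\ip{\nabla f(x)}{x-x^*}\ge0$ gives the correction a
favorable sign. For $m\ge2$ this sign is lost, because $\sigma(x,z)$ can be negative.
In \cite{Yin} the correction is therefore bounded by a multiple of
$\|\dot x\|\,\|x-z\|$. The velocity then has to be estimated by a Gronwall lemma and
substituted back, and for $p=1$ each of these two steps costs a logarithm. The
discrete proof requires, in addition, several pages of expansions and a double summation.

We work instead with the vector $w=\dot x+d$. Since $\|d\|=\|\dot x\|$,
\[
\ip{w}{\dot x}=\tfrac12\|w\|^2 .
\]
Thus the vector that causes the error also dissipates energy, at a rate quadratic in
its length. Completing the square removes the velocity from the error altogether.
The nonnegative term $\ip{w}{\dot x}$ is already present in the single-objective
computation of \cite[Section 3.2]{WJW}, where it can simply be dropped. Our point is to keep it.

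\subsection{Contributions}

\begin{itemize}
\item One differential inequality (Lemma~\ref{lem:flow}) gives the estimates for the
flow, for all $p\ge1$ at once.
\item One telescoping inequality (Lemma~\ref{lem:disc}) gives the rate of the algorithm.
\item The bounds have explicit constants and contain those of \cite{Yin}, as
Table~\ref{tab} shows.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Comparison with \cite{Yin}. Throughout, $\alpha\ge\beta\ge3$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & Result in \cite{Yin} & Result here\\
\midrule
$\varphi(x(t))$ and $\|\dot x\|^2$, $p>1$ & $O(1/t^2)$ & $O(1/t^2)$, Theorem~\ref{thm:flow}\\
$t\|\dot x\|^2\in L^1$, $p>1$ & if $\alpha>\beta>3$ & if $\alpha>3$, Theorem~\ref{thm:flow}\\
$\varphi(x(t))$, $p=1$ & $O(\ln^2t/t^2)$ & $O(\ln t/t^2)$, Theorem~\ref{thm:flow}\\
Convergence of $x(t)$, $p>1$ & if $\alpha>\beta>3$ & always, Theorem~\ref{thm:conv}\\
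$\varphi(x_k)$ & $O(\ln^2k/k^2)$ & $O(\ln k/k^2)$, Theorem~\ref{thm:disc}\\
\bottomrule
\end{tabular}
\end{table}

The new step is the use of Lemma~\ref{lem:key}. The other ingredients come from earlier work.
Our continuous Lyapunov function is of the standard type used in
\cite{SBC,ACPR,SPflow}, and after rescaling it differs from that of \cite{WJW,Yin}
only by a time-dependent multiple of $\|x-z\|^2$. The choice $z=x(t)$ for bounding
the velocity, and the proof of Theorem~\ref{thm:conv}, follow \cite{YinPoint,JR}.
Lemma~\ref{lem:step} is the usual one-step estimate of \cite{TFYacc,SPalg}. A kinetic
term that makes a discrete energy telescope whatever the sign of $\sigma$ appears,
for uncorrected momentum, in \cite[Lemma 4.1]{Huang}. We prove all of these
ingredients in the form in which we use them.

\subsection{Organization}

Section~\ref{sec:pre} contains the assumptions and the key inequality.
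Section~\ref{sec:exist} defines solutions of the flow and records their existence.
Sections~\ref{sec:flow} and~\ref{sec:alg} treat the flow and the algorithm, and can
be read independently of each other.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Inequalities between vectors are componentwise. For $c\in\R^m$ we put
$\Lev(F,c):=\{x:F(x)\le c\}$. If $K$ is nonempty, closed and convex, then
$g=\proj_K(y)$ exactly when $g\in K$ and $\ip{y-g}{g'-g}\le0$ for all $g'\in K$.

The normalized gradient is undefined at the Pareto critical points, where $u(x)=0$.
We allow any choice there. Let $N(x):=\{u(x)/\|u(x)\|\}$ if $u(x)\ne0$, and let
$N(x)$ be the closed unit ball otherwise. The estimates use only that $N(x)$ lies in this ball.

\subsection{Pareto optimality and merit function}

A point $x$ is \emph{weakly Pareto optimal} if no $z$ satisfies $F(z)<F(x)$.
Since $\sigma(x,x)=0$, we have $\varphi\ge0$, and $\varphi(x)=0$ exactly when $x$ is
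weakly Pareto optimal. As a supremum of continuous functions, $\varphi$ is lower
semicontinuous. Consequently, if $\varphi$ tends to $0$ along a curve or a sequence,
every cluster point is weakly Pareto optimal.

If $\sigma(x,z)\ge0$, then $F(z)\le F(x)$. Hence
\begin{equation}\label{restrict}
\varphi(x)=\sup_{z\in\Lev(F,c)}\sigma(x,z)\qquad\text{for }x\in\Lev(F,c).
\end{equation}

\subsection{Assumption}

We impose two conditions, both implied by the hypotheses of \cite{Yin}.

\begin{assum}
Every $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
\end{assum}

\begin{assum}
Every level set $\Lev(F,c)$ is bounded.
\end{assum}

By \eqref{restrict} and compactness, $\varphi$ is finite. Averaging the inequalities
$f_i(x)-f_i(z)\le\ip{\nabla f_i(x)}{x-z}$ gives
\begin{equation}\label{convex}
\sigma(x,z)\le\ip{g}{x-z}\qquad\text{for all }g\in C(x).
\end{equation}

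\subsection{An elementary inequality}

\begin{lem}\label{lem:key}
Let $v,d,e\in\R^n$ with $\|d\|\le\|v\|$, let $w=v+d$, and let $\lambda>0$. Then
\[
\|w\|^2\le2\ip{w}{v}
\qquad\text{and}\qquad
-\ip{w}{2e+\lambda v}\le\frac2\lambda\|e\|^2 .
\]
\end{lem}

\begin{proof}
We have $2\ip{w}{v}-\|w\|^2=\|v\|^2-\|d\|^2\ge0$. Therefore
\[
\ip{w}{2e+\lambda v}\ge2\ip{w}{e}+\frac\lambda2\|w\|^2
=\frac\lambda2\Big\|w+\frac2\lambda e\Big\|^2-\frac2\lambda\|e\|^2. \qedhere
\]
\end{proof}

\section{Existence of solutions}\label{sec:exist}

\begin{defn}
A \emph{solution} of \eqref{MAVNG} is a $C^1$ curve $x:[t_0,+\infty)\to\R^n$, with
locally absolutely continuous derivative, such that for almost every $t$ the first
equation in \eqref{MAVNG} holds for some $d\in\|\dot x\|N(x)$.
\end{defn}

This includes the solutions studied in \cite[Section 4]{Yin}. By the characterization of
the projection, the equation is equivalent to
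\begin{equation}\label{DI}
\ddot x+\frac\alpha t\dot x+\frac{\alpha-\beta}{t^p}d+g=0
\quad\text{for some }g\in M(x,\dot x),
\end{equation}
where $M(x,v):=\{g\in C(x):\ip{\nabla f_i(x)}{v}\le\ip{g}{v}\text{ for all }i\}$ is
the set of maximizers of $\ip{\cdot}{v}$ on $C(x)$.

The convergence theorems apply to any given solution, so they do not depend on the
next statement. We include it for completeness. As in \cite{SPflow,Yin}, it follows
from a differential inclusion.

\begin{prop}
For all $x_0,v_0\in\R^n$ there is a solution with $x(t_0)=x_0$ and $\dot x(t_0)=v_0$.
\end{prop}

\begin{proof}
We use the following classical theorem \cite[\S5]{Deimling}. Suppose that
$G:[t_0,+\infty)\times\R^{\ell}\rightrightarrows\R^{\ell}$ has closed graph and
nonempty convex values, and that $\|\eta\|\le c(1+\|y\|)$ for a constant $c$ and all
$\eta\in G(t,y)$. Then $\dot y\in G(t,y)$ has a locally absolutely continuous solution
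on $[t_0,+\infty)$ for every initial value. Take
\[
G(t,x,v)=\{v\}\times\Big(-\frac\alpha tv-\frac{\alpha-\beta}{t^p}\|v\|N(x)-M(x,v)\Big).
\]
The values are nonempty and convex, and the growth is linear because the gradients
are Lipschitz. The map $M$ is locally bounded with closed graph. The same holds for
$u$, since $u(x)$ is the unique $g$ with $g\in M(x,-g)$. So $u$ is continuous, and
$N$ has closed graph. Hence $G$ has closed graph.
\end{proof}

\section{Asymptotic analysis of the flow}\label{sec:flow}

Fix a solution with initial data $(x_0,v_0)$; the case considered in \cite{Yin} is $v_0=0$. Put
\[
b(t):=(\alpha-\beta)t^{1-p},\qquad a(t):=\alpha-b(t),\qquad w:=\dot x+d .
\]
Since $t\ge1$ and $p\ge1$, we have $b\ge0$ and $3\le\beta\le a\le\alpha$.
Equation \eqref{DI} becomes
\begin{equation}\label{split}
t\ddot x+a\dot x+bw+tg=0,\qquad g\in M(x,\dot x).
\end{equation}

\begin{lem}\label{lem:energy}
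Each function $\mathcal W_i(t):=f_i(x(t))+\frac12\|\dot x(t)\|^2$ is nonincreasing.
In particular, the trajectory stays in the compact set
$\Lev:=\Lev\big(F,(\mathcal W_i(t_0))_{i=1}^m\big)$.
\end{lem}

\begin{proof}
By \eqref{split} and Lemma~\ref{lem:key},
$\dot{\mathcal W}_i\le\ip{g+\ddot x}{\dot x}
=-\frac at\|\dot x\|^2-\frac bt\ip{w}{\dot x}\le0$ almost everywhere.
\end{proof}

\begin{defn}
For $z\in\R^n$, the Lyapunov function is
\[
\E_z(t):=t^2\sigma(x(t),z)+\tfrac12\|2(x(t)-z)+t\dot x(t)\|^2+(a(t)-3)\|x(t)-z\|^2 .
\]
\end{defn}

\begin{lem}\label{lem:flow}
The function $\E_z$ is locally absolutely continuous, and almost everywhere
\[
\dot\E_z+(a-3)\,t\|\dot x\|^2\le\frac{(p+1)(\alpha-\beta)}{t^p}\|x-z\|^2 .
\]
\end{lem}

\begin{proof}
The function $\sigma(t):=\sigma(x(t),z)$ is a minimum of finitely many $C^1$
functions, so it is locally Lipschitz. This gives the first claim. At a time $t>t_0$
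where $\sigma$ is differentiable, its derivative equals that of any function attaining
the minimum, because their difference is minimal at $t$. Thus
$\dot\sigma\le\ip{g}{\dot x}$ almost everywhere.

Put $e=x-z$ and $q=2e+t\dot x$. By \eqref{convex} and \eqref{split},
\[
\frac{d}{dt}(t^2\sigma)\le t\ip{g}{q},\qquad \dot q=-(a-3)\dot x-bw-tg .
\]
The terms containing $g$ cancel in $\dot\E_z$, and so do those containing
$\ip{\dot x}{e}$. What remains is
\[
\dot\E_z\le-(a-3)\,t\|\dot x\|^2-b\ip{w}{q}+\dot a\|e\|^2 .
\]
Now $\dot a=(p-1)b/t$, and Lemma~\ref{lem:key} gives $-\ip{w}{q}\le2\|e\|^2/t$.
\end{proof}

\begin{thm}\label{thm:flow}
Let $D$ be the diameter of $\Lev$, and let
\[
B(t):=t_0^2\varphi(x_0)+\tfrac12(2D+t_0\|v_0\|)^2+(\alpha-3)D^2
+(p+1)(\alpha-\beta)D^2\int_{t_0}^t\xi^{-p}\,d\xi .
\]
Then, for all $t\ge t_0$,
\[
t^2\varphi(x(t))\le B(t),\qquad
\tfrac12t^2\|\dot x(t)\|^2+\int_{t_0}^t(a(\xi)-3)\,\xi\|\dot x(\xi)\|^2\,d\xi\le B(t).
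\]
In particular:
\begin{itemize}
\item[\rm(i)] if $p>1$, then $\varphi(x(t))=O(1/t^2)$ and $\|\dot x(t)\|=O(1/t)$;
\item[\rm(ii)] if $p>1$ and $\alpha>3$, then $t\|\dot x(t)\|^2\in L^1([t_0,+\infty))$;
\item[\rm(iii)] if $p=1$, then $\varphi(x(t))=O(\ln t/t^2)$.
\end{itemize}
\end{thm}

\begin{proof}
Integrating Lemma~\ref{lem:flow} gives, for every $t\ge t_0$ and every $z\in\Lev$,
\[
\E_z(t)+\int_{t_0}^t(a(\xi)-3)\,\xi\|\dot x(\xi)\|^2\,d\xi\le B(t).
\]
For the first bound, use $\E_z(t)\ge t^2\sigma(x(t),z)$ and \eqref{restrict}.
For the second, take $z=x(t)$. If $p>1$, then $B$ is bounded and $a(t)\to\alpha$,
which gives (i) and (ii). If $p=1$, then $B(t)=O(\ln t)$.
\end{proof}

\begin{thm}\label{thm:conv}
If $p>1$, then $x(t)$ converges to a weakly Pareto optimal point.
\end{thm}

\begin{proof}
Let $z\in\Lev$ be a cluster point. Since $\dot x\to0$, Lemma~\ref{lem:energy} shows
that $\mathcal W_i(t)$ decreases to $f_i(z)$. Hence $F(z)$ is the same for all cluster points, and
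\[
\E_z(t)\ge t^2\sigma(x(t),z)\ge-\tfrac12t^2\|\dot x(t)\|^2\ge-B(t).
\]
The function $B$ is nondecreasing and bounded, and $\E_z-B$ is nonincreasing by
Lemma~\ref{lem:flow}. So $\E_z(t)$ has a finite limit.

Let $z'$ be any other cluster point and put $h(t)=\|x(t)-z\|^2-\|x(t)-z'\|^2$.
Since $F(z)=F(z')$,
\[
\E_z-\E_{z'}=t\dot h+(a-1)h .
\]
As $h$ is bounded and $a\to\alpha$, the function $t\dot h+(\alpha-1)h$ converges.
L'H\^opital's rule, applied to $(t^{\alpha-1}h)/t^{\alpha-1}$, shows that $h$
converges. Its limit equals both $-\|z-z'\|^2$ and $\|z-z'\|^2$, so $z=z'$. Thus the
bounded curve $x$ converges. The limit is weakly Pareto optimal because
$\varphi(x(t))\to0$.
\end{proof}

\begin{rem}
The statement of \cite[Theorem 4.3]{Yin} does not repeat the hypothesis $p>1$, but
that hypothesis is attached to it in Table 1 and at the start of Section 4 there, and
is used in its proof.
\end{rem}

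\section{The algorithm}\label{sec:alg}

\subsection{Iterative scheme}

Let $\alpha\ge3$, $0<s\le1/L$ and $x_1=x_0$. Write $\Delta x_k:=x_k-x_{k-1}$ and
$\tau_k:=k+\alpha-1$. For $k\ge1$, the method of \cite{Yin} is
\begin{equation}\label{MFISC}
\left\{\begin{aligned}
\tau_k\pi_k&=(k-1)\Delta x_k-(\alpha-3)d_k, & d_k&\in\|\Delta x_k\|N(x_k),\\
y_k&=x_k+\pi_k,\\
x_{k+1}&=y_k-sg_k, & g_k&=\proj_{C(y_k)}(\pi_k/s).
\end{aligned}\right.\tag{MFISC}
\end{equation}
Thus $sg_k$ is the point of $sC(y_k)$ nearest to $\pi_k$, as in \cite{SPalg}.
The displayed scheme in \cite{Yin} omits the factor $1/s$, but the least-squares
subproblem of its Algorithm 1 and its analysis use this scaling. If the method is
stopped, the estimates below hold for the iterates computed up to that point.

With $w_k:=\Delta x_k+d_k$, the first line gives
\begin{equation}\label{dsplit}
\tau_k\pi_k=(\tau_k-3)\Delta x_k-(\alpha-3)w_k,
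\qquad
\tau_k\|\pi_k\|\le(\tau_k-3)\|\Delta x_k\|,
\end{equation}
because $(k-1)+(\alpha-3)=\tau_k-3$.

\subsection{Convergence analysis}

Write $\sigma_k(z):=\sigma(x_k,z)$ and $\Lev_0:=\Lev(F,F(x_0))$.

\begin{lem}\label{lem:step}
For all $k\ge1$, all $i$ and all $z\in\R^n$, we have $x_k\in\Lev_0$ and
\begin{align}
2s\big(f_i(x_{k+1})-f_i(x_k)\big)&\le\|\pi_k\|^2-\|\Delta x_{k+1}\|^2,\label{step1}\\
2s\,\sigma_{k+1}(z)&\le\|\pi_k\|^2-\|\Delta x_{k+1}\|^2
+2\ip{\pi_k-\Delta x_{k+1}}{x_k-z}.\label{step2}
\end{align}
\end{lem}

\begin{proof}
Convexity at $y_k$, the descent lemma and $sL\le1$ give
\begin{equation}\label{descent}
2s\big(f_i(x_{k+1})-f_i(z)\big)\le2\ip{s\nabla f_i(y_k)}{x_{k+1}-z}+\|sg_k\|^2 .
\end{equation}
Since $\Delta x_{k+1}=\pi_k-sg_k$, we have
\[
2\ip{sg_k}{\Delta x_{k+1}}+\|sg_k\|^2=\|\pi_k\|^2-\|\Delta x_{k+1}\|^2,
\]
and the projection inequality reads
$\ip{\nabla f_i(y_k)}{\Delta x_{k+1}}\le\ip{g_k}{\Delta x_{k+1}}$.
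Taking $z=x_k$ in \eqref{descent} now gives \eqref{step1}. Averaging \eqref{descent}
with the convex weights that represent $g_k$ gives \eqref{step2}.
Finally, $\|\pi_k\|\le\|\Delta x_k\|$ by \eqref{dsplit}. So \eqref{step1} shows that
$2sf_i(x_k)+\|\Delta x_k\|^2$ is nonincreasing, and its first value is $2sf_i(x_0)$.
\end{proof}

\begin{defn}
For $z\in\R^n$, put $q_k:=2(x_k-z)+(\tau_k-3)\Delta x_k$ and
\[
\E_k(z):=2s\tau_k(\tau_k-1)\sigma_k(z)+\|q_k\|^2+(\tau_k-1)\|\Delta x_k\|^2 .
\]
\end{defn}

\begin{lem}\label{lem:disc}
We have $\E_2(z)\le\E_1(z)$ and, for $k\ge2$,
\[
\E_{k+1}(z)\le\E_k(z)+\frac{4(\alpha-3)}{k-1}\|x_k-z\|^2 .
\]
\end{lem}

\begin{proof}
Abbreviate $\tau=\tau_k$, $e=x_k-z$ and $\gamma=\alpha-3$. The right side of
\eqref{step1} does not depend on $i$, so it also bounds
$2s(\sigma_{k+1}(z)-\sigma_k(z))$. Multiply this bound by $\tau(\tau-1)$, multiply
\eqref{step2} by $2\tau$, and add:
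\begin{align*}
2s\tau(\tau+1)\sigma_{k+1}(z)-2s\tau(\tau-1)\sigma_k(z)
&\le(\tau^2+\tau)\big(\|\pi_k\|^2-\|\Delta x_{k+1}\|^2\big)
+4\tau\ip{\pi_k-\Delta x_{k+1}}{e}\\
&=\|2e+\tau\pi_k\|^2-\|2e+\tau\Delta x_{k+1}\|^2
+\tau\|\pi_k\|^2-\tau\|\Delta x_{k+1}\|^2 .
\end{align*}
Here $2e+\tau\Delta x_{k+1}=q_{k+1}$. By \eqref{dsplit}, we also have
$2e+\tau\pi_k=q_k-\gamma w_k$ and $\tau\|\pi_k\|^2\le(\tau-1)\|\Delta x_k\|^2$. Therefore
\[
\E_{k+1}(z)-\E_k(z)\le\|q_k-\gamma w_k\|^2-\|q_k\|^2
=-2\gamma\ip{w_k}{q_k}+\gamma^2\|w_k\|^2 .
\]
For $k=1$ this is zero, since $w_1=0$. For $k\ge2$, the two inequalities of
Lemma~\ref{lem:key} bound it by
\[
-2\gamma\ip{w_k}{q_k-\gamma\Delta x_k}
=-2\gamma\ip{w_k}{2e+(k-1)\Delta x_k}\le\frac{4\gamma}{k-1}\|e\|^2 . \qedhere
\]
\end{proof}

\begin{thm}\label{thm:disc}
Let $D_0$ be the diameter of $\Lev_0$. For all $k\ge1$,
\[
\varphi(x_k)\le
\frac{s\alpha(\alpha-1)\varphi(x_0)+2D_0^2\big(\alpha-2+(\alpha-3)\ln k\big)}
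{s(k+\alpha-1)(k+\alpha-2)} .
\]
In particular, $\varphi(x_k)=O(\ln k/k^2)$, and every cluster point of the bounded
sequence $\{x_k\}$ is weakly Pareto optimal.
\end{thm}

\begin{proof}
Let $z\in\Lev_0$. Then $\E_1(z)\le2s\alpha(\alpha-1)\varphi(x_0)+4D_0^2$.
Summing Lemma~\ref{lem:disc} and using $\sum_{j=1}^{k-2}1/j\le1+\ln k$, we obtain
\[
2s\tau_k(\tau_k-1)\sigma_k(z)\le\E_k(z)
\le2s\alpha(\alpha-1)\varphi(x_0)+4D_0^2+4(\alpha-3)D_0^2(1+\ln k).
\]
Take the supremum over $z\in\Lev_0$ and apply \eqref{restrict}. The last assertion
follows from $\varphi(x_k)\to0$.
\end{proof}

\section{Conclusion}

The convergence theorems for \eqref{MAVNG} and \eqref{MFISC} follow from standard
Lyapunov functions once the correction is grouped with its share of the friction.
The argument saves one logarithm. It uses only the length of the correction, so the
bounds hold equally when the minimum-norm gradient is computed inexactly before being
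normalized. We have not determined whether the remaining logarithm is necessary, nor
whether the trajectories for $p=1$, $\alpha>\beta$ and the iterates for $\alpha>3$
always converge.

\end{document}
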